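# Same-Realization Prediction of Gaussian Time Series Is Equivalent to Autoregressive Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare two problems for a stationary Gaussian process: predicting the next value of the observed series, and estimating the coefficients of its AR(∞) representation. The only assumption is that the spectral density is bounded away from zero and infinity. We show that every procedure for one problem has a counterpart for the other whose risk is essentially no larger, at all spectral densities simultaneously. The cost is a factor $1+\eta$ in risk and in sample size, plus a remainder that is negligible on the usual smoothness classes. The bounds are non-asymptotic and cover arbitrary nonlinear predictors. Both problems are then reduced to estimation in Gaussian white noise, up to constants in general and with exact constants on equicontinuous classes. Exact minimax prediction risks and sharply adaptive predictors follow.

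## 1 Introduction

An autoregressive (AR) model is usually fitted to a time series in order to forecast that same series. The fitted coefficients then depend on the values that they multiply. Much of the theory avoids this dependence by applying the fitted model to a second, independent realization, which turns prediction into an estimation problem. Shibata (1980) proved the asymptotic efficiency of AIC in this setting, and the recent oracle inequalities of Jirak and Köstenberger (2024) are stated in it too.

Ing and Wei (2003, 2005) removed the second realization for least squares. For a fixed process satisfying summability conditions, they showed that the two prediction errors have the same second-order expansion and that AIC remains efficient. These results compare least squares predictors with one another. They do not determine what other predictors can achieve.

Goldenshluger and Zeevi (2001) posed that question in the minimax framework, for Gaussian processes with exponentially decaying AR coefficients. They found the minimax rate for estimating the coefficients and observed that their prediction bound is its square. Their predictor is fitted on half of the sample, and their lower bound for prediction is argued with an independent realization. They left adaptation and slower decay of the coefficients open.

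Behind these questions is a general one: is forecasting exactly as hard as modeling? Counting parameters does not settle it. For Markov chains without a spectral gap, the minimax Kullback–Leibler prediction risk exceeds the parametric rate by an unbounded factor [Falahatgar et al. (2016), Han, Jana and Wu (2023)]. The general bound through data compression [Han, Jiang and Wu (2024)] can lose a logarithm. Golubev, Nussbaum and Zhou (2010) proved that a Gaussian series is asymptotically equivalent to a white noise experiment when its spectral density has smoothness above $1/2$. Their theorem transfers bounded losses that depend on the parameter and the decision. The prediction loss is unbounded and also depends on the data.

In this paper we answer the question affirmatively for spectral densities that are bounded above and below. The equivalence holds for whole risk functions, so it carries minimax bounds, oracle inequalities and adaptation in both directions. We also compare both problems with white noise, at any degree of smoothness.

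Several of our tools come from information theory. We control dependence through mutual information, as do Russo and Zou (2016). The comparison with white noise uses the identity of Guo, Shamai and Verdú (2005) and an interpolation with posterior copies. Its closest antecedents are the channel universality theorem of Krzakala, Xu and Zdeborová (2016), for conditionally independent observations, and the comparison of Gaussian channels by Aishwarya and Li (2024).

Section 2 defines the three problems, and Section 3 states the theorems. Section 4 gives applications and Section 5 some remarks. Proofs are in Appendices A, B and C.

## 2 Framework and overview of results

Let $(X_t)_{t\in\mathbf Z}$ be a real, centered, stationary Gaussian process with covariances $\gamma(k)=\int e^{ik\lambda}f(\lambda)$. Integrals without limits are over $[-\pi,\pi]$ with respect to $d\lambda/2\pi$. We write $\|\cdot\|$ for the norms of $L_2$ and $\ell_2$ and for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A sequence is identified with its Fourier series. The spectral density belongs to
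$$\mathcal B_\Lambda=\{f \text{ even and measurable}:\ \|\ln f\|_\infty\le\Lambda\}.$$
Expand $\ln f=c_0+2\sum_{k\ge1}c_k\cos k\lambda$, and put
$$\sigma^2=e^{c_0},\qquad \Psi(z)=\exp\sum_{k\ge1}c_kz^k=\sum_{j\ge0}\psi_jz^j,\qquad \Phi(z)=\frac1{\Psi(z)}=1-\sum_{j\ge1}\phi_jz^j .$$
Then $f=\sigma^2|\Psi|^2$ and $X_t=\sum_j\phi_jX_{t-j}+\varepsilon_t$, with independent $N(0,\sigma^2)$ innovations. We consider three problems with sample size $n$.

*Prediction.* A predictor is any measurable function $\hat X$ of $X_1^n=(X_1,\dots,X_n)$. Its risk is the relative excess error
$$R_p(\hat X,f)=\sigma^{-2}E_f(X_{n+1}-\hat X)^2-1 .$$

*Modeling.* An estimator is any $\ell_2$-valued measurable function $\hat\phi$ of $X_1^n$. With $\|h\|_f^2=\int|h|^2f$, its risk is
$$R_m(\hat\phi,f)=\sigma^{-2}E_f\|\hat\phi-\phi\|_f^2=E_f\|\hat\Phi/\Phi-1\|^2 .$$
This is Shibata's criterion, the relative excess error of the filter $\hat\phi$ on an independent realization. It is within a factor $e^{2\Lambda}$ of $E_f\|\hat\phi-\phi\|^2$.

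*White noise.* Put $c=(c_1,c_2,\dots)$ and $\theta=(c_0/\sqrt2,c_1,c_2,\dots)$. One observes
$$Y^n_k=\theta_k+n^{-1/2}\xi_k,\qquad k\ge0,$$
with independent standard normal $\xi_k$. The risk of an estimator $\hat c$ is $R_w(\hat c,f)=E_f\|\hat c-c\|^2$.

The minimax risks over a class $\mathcal F$ are denoted by $\mathcal R_p^*[n,\mathcal F]$, $\mathcal R_m^*[n,\mathcal F]$ and $\mathcal R_w^*[n,\mathcal F]$.

Any comparison of these problems needs a remainder. Even a predictor that knows $f$ has risk of order $\sum_{j>n}\phi_j^2$, since it does not see the remote past. Our remainder is
$$\omega_n(f)=\sum_{k\ge1}\min(1,k/n)^2c_k^2 .$$
It is comparable to the mean square oscillation of $\ln f$ at the frequency resolution $1/n$. It is $O(n^{-2\alpha})$ if $\ln f$ is Hölder of order $\alpha\le1$, and $O(1/n)$ if $\ln f$ has bounded variation.

Up to this remainder, prediction and modeling are equivalent with exact constants on all of $\mathcal B_\Lambda$ (Theorem 1). Both are equivalent to white noise up to constants, and with exact constants on equicontinuous classes (Theorem 2). Without equicontinuity the last statement fails (Proposition 1).

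## 3 Main results

### 3.1 Prediction and modeling

**Theorem 1** *Let $0<\eta\le1$ and $K=e^{C/\eta}$, where $C$ is a sufficiently large constant depending on $\Lambda$ only. Let $n\ge K$ and $N\ge(1+\eta)n$.*

*(i) For every estimator $\hat\phi$ with sample size $n$ there is a predictor $\hat X$ with sample size $N$ such that*
$$R_p(\hat X,f)\le(1+\eta)R_m(\hat\phi,f)+K\omega_n(f)\qquad\text{for all } f\in\mathcal B_\Lambda .$$

*(ii) For every predictor $\hat X$ with sample size $n$ there is an estimator $\hat\phi$ with sample size $N$ such that*
$$R_m(\hat\phi,f)\le(1+\eta)R_p(\hat X,f)+\frac\eta n+K\omega_n(f)\qquad\text{for all } f\in\mathcal B_\Lambda .$$

**Remark 1** Part (ii) is the harder half. It says that no predictor can profit from the dependence between what it has learned and the latest observations. Every lower bound for estimating $\phi$, over any subclass of $\mathcal B_\Lambda$, therefore becomes a lower bound for prediction with the same constant. No mixing rate or absolute summability of $\phi$ is assumed.

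### 3.2 Reduction to white noise

**Theorem 2** *Choose two of the three problems, in either order. Let $R(f)$ be the risk function of any procedure for the first problem, with sample size $n$.*

*(i) There is $K=K(\Lambda)$ such that, if $n\ge K$ and $N\ge Kn$, some procedure for the second problem with sample size $N$ has risk at most*
$$K\{R(f)+n^{-1}+\omega_n(f)\}\qquad\text{for all } f\in\mathcal B_\Lambda .$$

*(ii) Let $\mathcal F\subset\mathcal B_\Lambda$ be equicontinuous and let $\eta>0$. There is $K=K(\mathcal F,\eta)$ such that, if $n\ge K$ and $N\ge(1+\eta)n$, some procedure for the second problem with sample size $N$ has risk at most*
$$(1+\eta)R(f)+\frac\eta n+K\omega_n(f)\qquad\text{for all } f\in\mathcal F .$$

**Corollary 1** *Let $\mathcal F\subset\mathcal B_\Lambda$ be such that $\{\ln f:f\in\mathcal F\}$ is convex. Suppose that $W_n=\mathcal R_w^*[n,\mathcal F]$ is positive and that $\sup_{\mathcal F}\omega_n=o(W_n)$.*

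*(i) If $nW_n\to\infty$, then $\mathcal R_p^*[n,\mathcal F]\asymp\mathcal R_m^*[n,\mathcal F]\asymp W_n$.*

*(ii) If $\mathcal F$ is equicontinuous, then $\mathcal R_p^*[n,\mathcal F]\sim\mathcal R_m^*[n,\mathcal F]\sim W_n$.*

The next statement shows that Theorem 1 cannot be obtained by passing through white noise.

**Proposition 1** *For every integer $D\ge1$ there are $\Lambda,\kappa>0$ and classes $\mathcal F_n\subset\mathcal B_\Lambda$ such that $\sup_{\mathcal F_n}\omega_n$ and $\mathcal R_w^*[n,\mathcal F_n]$ are $o(1/n)$, while for large $n$*
$$\min\{\mathcal R_p^*[Dn,\mathcal F_n],\ \mathcal R_m^*[Dn,\mathcal F_n]\}\ge\kappa\,\frac{\ln n}{n}.$$

## 4 Examples

*Polynomial decay.* Let $\mathcal F$ be given by $|c_0|\le1$ and $\sum k^{2\beta}c_k^2\le Q$, with $\beta>1/2$. This class is equicontinuous, and $\omega_n\le Qn^{-2\min(\beta,1)}$ on it. Corollary 1 and the white noise risk found by Pinsker (1980) give
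$$\mathcal R_p^*[n,\mathcal F]\sim\{Q(2\beta+1)\}^{1/(2\beta+1)}\Big(\frac{\beta}{(\beta+1)n}\Big)^{2\beta/(2\beta+1)} .$$

*Low smoothness.* Let $\ln f$ range over a Hölder ball of order $\alpha\in(0,1]$. The white noise risk has the classical order $n^{-2\alpha/(2\alpha+1)}$, which dominates $\omega_n$. Hence $\mathcal R_p^*\sim\mathcal R_w^*$ for every such $\alpha$. For $\alpha\le1/2$ the two experiments are not equivalent in Le Cam's sense. Indeed, the densities $1$ and $1+\epsilon n^{-\alpha}\cos n\lambda$ give the same law to $X_1^n$, while the laws of $Y^n$ stay apart in total variation.

*Bounded variation.* Let the supremum norm and the total variation of $\ln f$ be at most $\Lambda$. The white noise risk is of order $n^{-2/3}$ [Donoho and Johnstone (1998)], so
$$\mathcal R_p^*[n,\mathcal F]\asymp n^{-2/3}.$$
This is polynomially smaller than Shibata's benchmark for order selection, which has the order of $\min_d\{d/n+\sum_{j>d}\phi_j^2\}$. To see this, let $f$ be a step function with one jump in $(0,\pi)$. Then $\omega_d\asymp1/d$, and Lemma 1(a) below gives $\sum_j\min(1,j/d)^2\phi_j^2\asymp1/d$. Comparing this relation at $d$ and at a large multiple of $d$ yields $\sum_{j>d}\phi_j^2\asymp1/d$. The benchmark is therefore of order $n^{-1/2}$.

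*Exponential decay.* The class $\mathcal H_\rho(l,L)$ of Goldenshluger and Zeevi consists of the processes with $\gamma(0)=1$ for which $\Psi$ is analytic and $l\le|\Psi|\le L$ on $|z|\le\rho$. They conjectured that not knowing $\rho$ leaves the rate unchanged. It leaves the constant unchanged as well.

**Corollary 2** *There is a single sequence of predictors $\hat X_{n+1}$ such that, for all $\rho>1$ and $0<l<1<L$,*
$$\sup_{f\in\mathcal H_\rho(l,L)}R_p(\hat X_{n+1},f)\sim\mathcal R_p^*[n,\mathcal H_\rho(l,L)]\sim\frac{\ln n}{2n\ln\rho}.$$

## 5 Discussion

1. The transferred procedures come from a minimax argument. We do not provide efficient algorithms, and the procedures need not be order selection rules.

2. Goldenshluger and Zeevi contrast spectral estimation with AR approximation on moving average classes, where the latter loses a logarithm. By Theorem 2 and Lemma 1(b), that loss comes from fitting an unrestricted finite autoregression. It is not inherent in modeling or in prediction.

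3. Exact constants follow only when $\omega_n$ is small compared with the risk. This excludes classes in which lags of order $n$ account for a fixed share of the risk.

4. The proofs use Gaussianity and both bounds on $f$. They do not cover long memory, unit roots or other innovation laws.

## A Preliminary results

Below, $C$ denotes positive constants that depend on $\Lambda$ only and may change from line to line. The same holds for the constants in $\asymp$. We write $P_f^n$ for the law of $X_1^n$, $\Gamma_n(f)$ for its covariance matrix, and $\mathcal K$ for Kullback–Leibler divergence. The eigenvalues of $\Gamma_n(f)$ and the values of $|\Phi|$ and $|\Psi|$ lie in $[e^{-\Lambda},e^\Lambda]$.

For $g\in L_2$ with Fourier coefficients $g_k$, let $g^{(d)}$ be the Fejér mean, with coefficients $(1-|k|/d)_+g_k$. This operation is a contraction in $L_2$ and in $L_\infty$. Put
$$[g]_d^2=\|g-g^{(d)}\|^2=\sum_k\min(1,|k|/d)^2|g_k|^2 .$$
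Note that $\omega_n\le\omega_d\le(n/d)^2\omega_n$ for $d\le n$.

**Lemma 1** *Let $f,f'\in\mathcal B_\Lambda$, with primes marking the quantities attached to $f'$.*

*(a) $[\Phi]_d^2\asymp[\Psi]_d^2\asymp[f]_d^2\asymp\omega_d(f)$.*

*(b) With absolute constants in $O(\cdot)$,*
$$\|\phi-\phi'\|^2=e^{O(\Lambda)}\|c-c'\|^2,\qquad\|f-f'\|^2=2e^{O(\Lambda)}\|\theta-\theta'\|^2 .$$

*(c) $\|f-f'\|\le C(\|\phi-\phi'\|+|\gamma(0)-\gamma'(0)|)$ and $\mathcal K(P_f^n,P_{f'}^n)\le Cn\|\theta-\theta'\|^2$.*

**Proof** (a) Since $1-\sin x/x\asymp\min(1,x^2)$, Parseval's identity gives
$$[g]_d^2\asymp d\int_0^{1/d}\|g(\cdot+x)-g\|^2dx.$$
Thus a Lipschitz map increases $[\,\cdot\,]_d$ by at most a constant factor. Let $H=\sum_{k\ge1}c_ke^{ik\lambda}$, so that $\omega_d=[H]_d^2=\frac12[\ln f]_d^2$. As $|\mathrm{Re}\,H|\le\Lambda$, both $\Phi$ and $\Psi$ are Lipschitz functions of $H$. In turn, $f$ is a Lipschitz function of either of them, and $\ln f$ is a Lipschitz function of $f$.

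(b) The function $h=2\,\mathrm{Re}(H-H')$ satisfies $\int h=0$, $|h|\le4\Lambda$ and $\int h^2=2\|c-c'\|^2$. The first claim follows from
$$\sigma^{-2}\|\phi-\phi'\|_f^2=\|\Phi'\Psi\|^2-1=\int(e^h-1-h).$$
The second follows from $\|\ln f-\ln f'\|^2=2\|\theta-\theta'\|^2$.

(c) The first bound follows from $f=\gamma(0)|\Phi|^{-2}/\int|\Phi|^{-2}$. By the eigenvalue bounds, the divergence is at most $C\|\Gamma_n(f)-\Gamma_n(f')\|_F^2\le Cn\|f-f'\|^2$. ■

### A.1 Reduction to Bayes risks

All priors in the proofs of the theorems have finite support.

**Lemma 2** *Fix one of the three problems, a sample size, a class $\mathcal F\subset\mathcal B_\Lambda$ and a function $\chi:\mathcal F\to[0,\infty]$. Suppose that for every prior on $\mathcal F$ the Bayes risk is at most $E\chi(f)$. Then some procedure has risk at most $\chi$ everywhere on $\mathcal F$. In the two estimation problems it can be taken bounded by $C$ in $\ell_2$. The same holds for risks multiplied by $\sigma^2$.*

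**Proof** See Appendix C.1.

It is therefore enough to compare the Bayes risks $b_p(n)$, $b_m(n)$ and $b_w(n)$, uniformly over priors. They are nonincreasing in $n$; for $b_p$ this follows from stationarity. We put $\bar\omega_d=E\omega_d(f)$.

For an observation $O$ and a vector $a(f)$, write $\mathrm{mmse}(a|O)=E\|a-E[a|O]\|^2$. *Posterior copies* $f',f''$ are draws from the posterior that, given $O$, are independent of each other and of $f$. Then $f,f',f''$ are exchangeable given $O$, and
$$\mathrm{mmse}(a|O)=\tfrac12E\|a(f)-a(f')\|^2. \tag{1}$$
Put $v(n)=\mathrm{mmse}(\phi|X_1^n)$. The sample second moment estimates $\gamma(0)$ with mean squared error at most $C/n$. Hence (1) and Lemma 1 give
$$\mathrm{mmse}(\theta|X_1^n)\le C\{v(n)+1/n\}. \tag{2}$$

**Lemma 3** *If $f'$ is a posterior copy given $X=X_1^n$, then $I(X;f'\,|\,f)\le C\{nv(n)+1\}$.*

**Proof** Given $(f,f')$, draw a fresh sample $X^*$ from $P^n_{f'}$. The pairs $(f',X)$ and $(f',X^*)$ have the same law. Writing $\mathsf H$ for Shannon entropy, we get
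$$I(X;f'|f)=\mathsf H(f'|f)-\mathsf H(f'|X)\le\mathsf H(f'|f)-\mathsf H(f'|X^*,f)=I(X^*;f'|f).$$
The last quantity is at most $E\mathcal K(P_{f'}^n,P_f^n)$. Now apply Lemma 1(c), (1) and (2). ■

### A.2 Filters that depend on the data

Fix a prior and integers $s,d\ge1$, and let $T=\{s+2d+1,\dots,s+3d\}$. For random sequences put $\langle U,V\rangle_T=d^{-1}E\sum_{t\in T}U_tV_t$, with seminorm $\|\cdot\|_T$. Write $(h*X)_t=\sum_jh_jX_{t-j}$.

**Lemma 4** *Let $h$ and $g$ be random filters supported on the lags $1,\dots,d$, with transfer functions bounded by $2e^\Lambda$. Suppose that $h$ is a function of $(f,X_1^s)$; the filter $g$ may depend on anything. Then*
$$\big|\,\|h*X\|_T-(E\|h\|_f^2)^{1/2}\big|\le C\bar\omega_d^{1/2}, \tag{3}$$
$$|\langle h*X,g*X\rangle_T|\le C(E\|h\|^2)^{1/2}\big\{(E\|g\|^2)^{1/2}+\bar\omega_d^{1/2}\big\}+C\bar\omega_d^{1/2}\|g*X\|_T . \tag{4}$$

**Proof** See Appendix C.2.

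### A.3 Mutual information

To observe $a(f)$ *with precision* $t$ is to observe $S^t=\sqrt t\,a(f)+\xi$, with $\xi$ standard Gaussian. Thus $Y^t$ amounts to observing $\theta$ with precision $t$, and we allow real $t\ge0$. Since the prior is finite, such observations reduce to finite dimension. Different observations are taken conditionally independent given $f$.

We use two known results. The identity of Guo, Shamai and Verdú (2005), applied conditionally on $O$, reads
$$\frac d{dt}I(f;O,S^t)=\tfrac12\,\mathrm{mmse}(a|O,S^t). \tag{5}$$
Its right side is nonincreasing in $t$. Next, if $O$ has law $P_f$ and the prior is $\pi$, then Haussler and Opper (1997) show that
$$-E\ln\sum_g\pi(g)\,\mathcal A(P_f,P_g)\le I(f;O)\le-E\ln\sum_g\pi(g)\,e^{-\mathcal K(P_f,P_g)}, \tag{6}$$
where $\mathcal A$ is the Hellinger affinity.

The following analogue of (5) for covariances is uniform in the dimension and in the prior.

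**Lemma 5** *Let $A_f$ be symmetric matrices with $\|A_f\|\le\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. Let $Z^u\sim N(0,I+\sqrt u\,A_f)$ for $0\le u\le1$, and let $S$ consist of observations of the kind in (5). Then, for $u>0$,*
$$\frac d{du}I(f;Z^u,S)=\frac{1+O(\delta)}8\,E\|A_f-A_{f'}\|_F^2,$$
*where $f'$ is a posterior copy given $(Z^u,S)$ and the constant in $O(\delta)$ is absolute.*

**Proof** See Appendix C.3.

## B Proofs of main results

### B.1 Proof of Theorem 1

In this proof both risks are multiplied by $\sigma^2$. Since $\sigma^2\in[e^{-\Lambda},e^\Lambda]$, this affects only the constants in the additive terms. We may replace $\eta$ by $\eta/C$ at the end. Fix a prior on $\mathcal B_\Lambda$.

Part (i) follows by leaving a gap between estimation and prediction. For part (ii), we first bound the modeling risk by a large multiple of the prediction risk. We then find a short stretch of data over which the posterior mean of $\phi$ hardly moves, and show that the two risks nearly agree there.

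$1^0$. *Part (i).* We have $\|\hat\phi-\phi\|_f^2=\int|\hat\Phi|^2f-\sigma^2$. So the Bayes estimator $\hat\phi$ is the AR sequence of the density $\bar f=E[f|X_1^n]$, which lies in $\mathcal B_\Lambda$. Lemma 1(a) and Jensen's inequality give
$$E[\hat\Phi]_d^2\le CE[\bar f]_d^2\le C\bar\omega_d .$$
Take $s=n$, and predict $X_t$, $t\in T$, by $(\hat\phi^{(d)}*X)_t$. Each of these predictors uses at most $n+3d$ observations. Applying (3) to $h=\hat\phi^{(d)}-\phi^{(d)}$, we obtain
$$b_p(n+3d)^{1/2}\le\|h*X\|_T+C\bar\omega_d^{1/2}\le b_m(n)^{1/2}+C\bar\omega_d^{1/2}.$$
With $d=\lfloor\eta n/3\rfloor$ this gives $b_p(N)\le(1+\eta)b_m(n)+C\eta^{-3}\bar\omega_n$. Lemma 2 proves (i).

$2^0$. *A rough converse.* Let $\ell=\lceil\eta n\rceil$ and $n_1=n+\ell$. We claim that
$$v(n_1)\le e^{C/\eta}\{b_p(n)+\bar\omega_n+1/n\}. \tag{7}$$
Let $f'$ be a posterior copy given $X=X_1^{n_1}$. Define the $\ell\times n_1$ matrix $D$ by
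$$DX=\big(((\phi-\phi')^{(n)}*X)_t\big)_{n<t\le n_1}.$$
Then $\|D\|\le C$, and by (1) and Lemma 1(a),
$$E\|D\|_F^2=\ell\,E\|(\phi-\phi')^{(n)}\|^2\ge\ell\{v(n_1)-C\bar\omega_n\}.$$
The Bayes predictor of $X_t$ from its $n$ predecessors is a function of $X$. It estimates $(\phi^{(n)}*X)_t$ with mean squared error at most $2b_p(n)+C\bar\omega_n$. Since $E(DX)_t^2$ is twice the mean posterior variance of that variable,
$$E\|DX\|^2\le C\ell\{b_p(n)+\bar\omega_n\}.$$

Let $Q$ be the law of $X$ given $(f,f')$, and let $a_i\in[0,C]$ be the eigenvalues of $D\Gamma_{n_1}(f)D^\top$. For $\beta>0$, the Gibbs variational inequality and concavity of the logarithm give
$$\beta E_Q\|DX\|^2+\mathcal K(Q,P_f^{n_1})\ge-\ln E_{P_f^{n_1}}e^{-\beta\|DX\|^2}=\tfrac12\sum_i\ln(1+2\beta a_i)\ge\frac{\ln(1+\beta)}C\|D\|_F^2 .$$
The mean of the divergence is $I(X;f'|f)$. By Lemma 3, therefore,
$$\ell\ln(1+\beta)\{v(n_1)-C\bar\omega_n\}\le C\beta\ell\{b_p(n)+\bar\omega_n\}+C_1\{n_1v(n_1)+1\},$$
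where $C_1\ge1$ depends on $\Lambda$ only. Choose $\beta$ so that $\ell\ln(1+\beta)=2C_1n_1$. Then $\beta\le e^{C/\eta}$, and (7) follows.

$3^0$. *A sharp converse.* Let $s\ge n$ and $d\ge1$, and put $\Delta=v(s)-v(s+3d)$. We claim that
$$b_m(s)\le b_p(n)+Cv(s)^{1/2}\{\Delta^{1/2}+\bar\omega_d^{1/2}\}+C\bar\omega_d . \tag{8}$$
Put
$$h=\phi^{(d)}-E[\phi^{(d)}|X_1^s],\qquad g=E[h|X_1^{s+3d}].$$
Then $E\|h\|^2\le v(s)$. By orthogonality of martingale increments, $E\|g\|^2\le\Delta$. Let
$$x=\|g*X\|_T,\qquad y=\|h*X\|_T,\qquad z=\|(h-g)*X\|_T .$$
For $t\in T$ we have $(g*X)_t=E[(h*X)_t|X_1^{s+3d}]$. Hence $y^2=x^2+z^2$ and $x^2=\langle h*X,g*X\rangle_T$. By (3),
$$b_m(s)^{1/2}-C\bar\omega_d^{1/2}\le y\le C\{v(s)^{1/2}+\bar\omega_d^{1/2}\}.$$
By (4) and $x\le y$,
$$x^2\le Cv(s)^{1/2}\{\Delta^{1/2}+\bar\omega_d^{1/2}\}+C\bar\omega_d .$$
Finally, $((h-g)*X)_t$ is the error of the best estimate of $(\phi^{(d)}*X)_t$ from $X_1^{s+3d}$. The Bayes predictor of $X_t$ from its $n$ predecessors is a competing estimate. So $z\le b_p(n)^{1/2}+C\bar\omega_d^{1/2}$, and since $z\le y$, this gives $z^2\le b_p(n)+Cy\bar\omega_d^{1/2}$. These bounds together prove (8).

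$4^0$. Let $q$ be a positive integer and $d=\lfloor\eta n/(3q)\rfloor$. Among the values $s=n_1+3id$, $0\le i<q$, one has $\Delta\le v(n_1)/q$. For this $s$, (8) yields
$$b_m(n_1+3qd)\le b_p(n)+Cq^{-1/2}v(n_1)+Cq^{1/2}\bar\omega_d .$$
Insert (7) and take $q=\lceil e^{C_2/\eta}\rceil$, with $C_2=C_2(\Lambda)$ large. The condition $n\ge K$ ensures $d\ge1$, so that $\bar\omega_d\le(6q/\eta)^2\bar\omega_n$. For $N\ge(1+3\eta)n$ we obtain
$$b_m(N)\le(1+\eta)b_p(n)+\eta/n+e^{C/\eta}\bar\omega_n .$$
Lemma 2 proves (ii). ■

### B.2 Proof of Theorem 2

By Theorem 1 it suffices to compare modeling with white noise. We have
$$\|\Gamma_n(f)-\Gamma_n(f')\|_F^2=\sum_k(n-|k|)_+\{\gamma(k)-\gamma'(k)\}^2 .$$
Apply $x\le\delta+x^2/\delta$ to $x=\min(1,|k|/n)$ and use Lemma 1(a). For $0<\delta<1$ this gives
$$(1-\delta)\|f-f'\|^2-\frac C\delta\{\omega_n(f)+\omega_n(f')\}\le\frac{\|\Gamma_n(f)-\Gamma_n(f')\|_F^2}n\le\|f-f'\|^2. \tag{9}$$

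For $Z^u$ as in Lemma 5, put $J(u,t)=I(f;Z^u,Y^t,S)$, where $S$ is absent unless specified. Split the Bayes errors into the parts due to $\theta_0$ and to $c$:
$$\mathrm{mmse}(\theta|Z^u)=V(u)=V_0(u)+V_c(u),\qquad\mathrm{mmse}(\theta|Y^t)=\mu(t)=\mu_0(t)+b_w(t).$$
Here $\mu_0(t)\le1/t$. All these functions are nonincreasing. For $V_0$ and $V_c$ the reason is that, for $u<u'$, one can simulate $Z^u$ by scaling $Z^{u'}$ and adding independent noise.

$1^0$. *Part (i).* By (1) and Lemma 1, $b_m(n)\asymp v(n)\asymp\mathrm{mmse}(c|X_1^n)$. The affinity between two laws of $Y^t$ is $\exp(-t\|\theta-\theta'\|^2/8)$. So (6) and Lemma 1(c) give $I(f;X_1^n)\le I(f;Y^t)$ for $t=Cn$. By (5),
$$\tfrac t2\mu(2t)\le I(f;Y^{2t})-I(f;Y^t)\le I(f;X_1^n,Y^{2t})-I(f;X_1^n)\le t\,\mathrm{mmse}(\theta|X_1^n).$$
With (2), this shows that $b_w(Cn)\le C\{b_m(n)+1/n\}$.

Conversely, take $A_f=\delta_0e^{-\Lambda}\Gamma_n(f)$. Then $Z^1$ can be simulated by scaling $X_1^n$ and adding noise. Lemma 5, (5), (1) and (9) with $\delta=1/2$ give
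$$\kappa n\,\partial_tJ-Cn\bar\omega_n\le\partial_uJ\le Cn\,\partial_tJ$$
for some $\kappa=\kappa(\Lambda)>0$. Integrating along straight lines in the $(u,t)$ plane, we get
$$J(0,\kappa un)-Cn\bar\omega_n\le J(u,0)\le J(0,Cun).$$
Hence
$$\frac{\kappa n}4V(1)-Cn\bar\omega_n\le J(1,0)-J(\tfrac12,0)\le Cn\{\mu(\kappa n/2)+\bar\omega_n\}.$$
Thus $b_m(n)\le C\{b_w(\kappa n/2)+1/n+\bar\omega_n\}$. Lemma 2 proves (i).

$2^0$. *Part (ii) near a flat spectrum.* Let $\eta$ be small, put $\delta=\eta^3$, and take a prior on $\mathcal B_\delta$. In this step $C$ is absolute, and $K$ depends on $\eta$ only. Take $A_f=\Gamma_n(f)-I$, so that $\|A_f\|\le2\delta$ and $Z^1=X_1^n$. By (1) and Lemma 1(b),
$$b_m(n)=\{1+O(\delta)\}V_c(1). \tag{10}$$
Lemma 5, (5), (9) and Lemma 1(b) give
$$(1-a)n\,\partial_tJ-\zeta\le\partial_uJ\le(1+a)n\,\partial_tJ,\qquad a=C\eta^3,\quad\zeta=Kn\bar\omega_n . \tag{11}$$
Integrating along lines as before, we obtain for $a\le u\le1$
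$$I(f;Y^{(u-a)n},S)-\zeta\le I(f;Z^u,S)\le I(f;Y^{(u+a)n},S). \tag{12}$$

Let $G(s,t)$ be the mutual information when $\theta_0$ is observed with precision $sn$ and $c$ with precision $tn$. First let $S$ observe $c$ with precision $\eta n$. By (5), and by (12) with and without $S$,
$$\tfrac{\eta n}2V_c(1)\ge G(1-a,1-a+\eta)-G(1+a,1+a)-\zeta\ge\tfrac{(\eta-2a)n}2\,b_w((1+\eta)n)-2a-\zeta .$$
The last step uses $\partial_sG\le1/(2s)$. In view of (10),
$$b_w((1+\eta)n)\le(1+C\eta)b_m(n)+C\eta/n+K\bar\omega_n . \tag{13}$$

For the other direction put $\mu_*=\mu((1-2\eta)n)$. Bound $J(1,0)-J(1-\eta,0)$ from below by (11) and from above by (12). This gives
$$\int_{1-\eta}^1V(u)\,du\le\int_{1-\eta}^1\mu(un)\,du+Ca\mu_*+C\zeta/n . \tag{14}$$
We must remove the contribution of $\theta_0$. Let $S$ observe $\theta_0$ with precision $\eta^2n$. For $1-\eta\le u\le1$, (5) and (12) give
$$\tfrac{\eta^2n}2V_0(u)\ge G(u-a+\eta^2,u-a)-G(u+a,u+a)-\zeta\ge\tfrac{\eta^2n}2\mu_0((u+\eta^2)n)-an\mu_*-\zeta ,$$
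where we added and subtracted $G(u-a,u-a)$. Consequently
$$\int_{1-\eta}^1V_0(u)\,du\ge\int_{1-\eta}^1\mu_0(un)\,du-C\eta^2\mu_*-K\bar\omega_n .$$
Subtract this from (14), and use monotonicity and $\mu_*\le b_w((1-2\eta)n)+2/n$. With (10) we obtain
$$b_m(n)\le(1+C\eta)b_w((1-2\eta)n)+C\eta/n+K\bar\omega_n . \tag{15}$$
By (13), (15) and Lemma 2, for every $\eta>0$ there is $\delta>0$ such that the conclusion of (ii) holds on all of $\mathcal B_\delta$.

$3^0$. *Other centers.* Fix such $\eta$ and $\delta$, and put $\varrho(f,g)=\|\ln f-\ln g\|_\infty$. Passing to its closure, we may assume that $\mathcal F$ is $\varrho$-compact. By the Weierstrass and Fejér–Riesz theorems, $\mathcal F$ has a finite $\delta/4$-net $f_1,\dots,f_r$ of the form $\sigma_j^2|\Phi_j|^{-2}$. It has another of the form $\sigma_j^2|\Psi_j|^2$. Here $\Phi_j$ and $\Psi_j$ are real polynomials with constant term one and no zeros in the closed unit disc.

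Let $\mathcal F_j=\{f\in\mathcal F:\varrho(f,f_j)\le\delta\}$. For $f\in\mathcal F_j$ we have $f/f_j\in\mathcal B_\delta$ and $\omega_n(f/f_j)\le2\omega_n(f)+O(n^{-2})$. In white noise, replacing $f$ by $f/f_j$ is a known translation and preserves risks.

To pass from white noise to modeling, use the first net. The process $U=\sigma_j^{-1}\Phi_j*X$ has density $f/f_j$ and AR function $\Phi/\Phi_j$. An estimator $\hat\Phi_U$ for $U$ gives the estimator $\Phi_j\hat\Phi_U$ for $X$, with the same loss.

To pass from modeling to white noise, use the second net. If $U$ has density $f/f_j$, then $X=\sigma_j\Psi_j*U$ has density $f$. An estimator $\hat\Phi$ for $X$ gives the estimator $\Psi_j\hat\Phi$ for $U$, with the same loss.

Each filter uses up a fixed number of observations. So, for large $n$, step $2^0$ provides bounded estimators $e_1,\dots,e_r$ for the second problem, with sample size at most $(1+2\eta)n$, such that the risk of $e_j$ on $\mathcal F_j$ is at most
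$$\chi(f)=(1+\eta)R(f)+2\eta/n+K\omega_n(f).$$

$4^0$. *Combining the estimators.* Let the weights $w_j(f)$ be proportional to $(\delta/2-\varrho(f,f_j))_+$ and sum to one. They are uniformly continuous on $\mathcal F$. Choose $\epsilon\le\delta/2$ so that $|w_j(f)-w_j(g)|\le\eta/r$ whenever $f,g\in\mathcal F$ and $\varrho(f,g)\le\epsilon$.

By compactness, a fixed finite number of covariances, known to a fixed accuracy, determine $f\in\mathcal F$ to within $\epsilon$. The same is true of the coordinates of $\theta$. Exponential bounds for Gaussian linear and quadratic forms therefore give an estimator $\tilde f\in\mathcal F$ for which $P_f\{\varrho(\tilde f,f)>\epsilon\}$ is exponentially small in $n$, uniformly on $\mathcal F$.

Use the estimator $\sum_jw_j(\tilde f)e_j$. When $\varrho(\tilde f,f)\le\epsilon$, convexity bounds its loss by
$$\sum_{j:\,f\in\mathcal F_j}\{w_j(f)+\eta/r\}\,\mathrm{loss}(e_j,f).$$
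These coefficients are not random, so no independence between $\tilde f$ and $e_j$ is needed. On the complementary event the loss is bounded. The risk is thus at most $(1+\eta)\chi(f)+\eta/n$ for large $n$. Rescaling $\eta$ completes the proof. ■

### B.3 Proofs of the corollaries

*Corollary 1.* Let $n\le N$. Contracting the set of parameters $\theta$ toward one of its points by the factor $\sqrt{n/N}$ maps it into itself. Hence $(n/N)W_n\le W_N\le W_n$, and in particular $1/n\le W_n/W_1$. Apply Theorem 2 in both directions to nearly minimax procedures. In case (i) the remainders are $o(W_n)$. In case (ii) they are $\{O(\eta)+o(1)\}W_n$, and we let $n\to\infty$ and then $\eta\to0$. ■

*Corollary 2.* The Fourier expansion of $\ln|\Psi|$ on $|z|=\rho$ shows that $|c_k|\le2\ln(L/l)\rho^{-k}$ on $\mathcal H_\rho(l,L)$. So the class is equicontinuous, and $\omega_n=O(n^{-2})$ on it.

For small $a>0$ and every $d$, the class contains all $c$ with $|c_k|\le ak^{-2}\rho^{-k}$ for $k\le d$ and $c_k=0$ for $k>d$. The constraint $\gamma(0)=1$ makes $c_0$ a function of $c$, with $\partial c_0/\partial c_k=-2\gamma(k)$. The trace of the Fisher information of $Y^n$ is therefore at most $n(d+C)$. The van Trees inequality [Gill and Levit (1995)], with squared cosine priors on these intervals, gives
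$$\mathcal R_w^*\ge\frac{d^2}{n(d+C)+\pi^2a^{-2}\sum_{k\le d}k^4\rho^{2k}} .$$
For $d=\lfloor(1-\epsilon)\ln n/(2\ln\rho)\rfloor$ the right side is $(1-o(1))d/n$. Theorem 2(ii) transfers this lower bound to prediction.

For the upper bound, mix the projection estimators of orders $d\le n$ by exponential weighting, with prior weights $\pi_d=1/\{d(d+1)\}$. By Leung and Barron (2006), the white noise risk of the mixture is at most
$$\min_{d\le n}\Big\{\sum_{k>d}c_k^2+\frac{d+4\ln(1/\pi_d)}n\Big\}.$$
This is at most $(1+o(1))\ln n/(2n\ln\rho)$, uniformly on each $\mathcal H_\rho(l,L)$.

Apply Theorem 2(ii) with $\eta=1/j$ to the class on which $\ln f$ has supremum norm and Lipschitz constant at most $j$. There $\omega_n\le j^2/n^2$. Let $j=j(n)\to\infty$ slowly enough that the theorem applies and its remainder is $o(1/n)$. Each $\mathcal H_\rho(l,L)$ lies in these classes for all large $j$, which proves the claim. ■

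### B.4 Proof of Proposition 1

Fix a smooth nonzero function $g$ supported in $(0,1)$, with $0\le g\le1$. Put $q=\lceil\sqrt n\rceil$ and $w=\ln n/(2D\Lambda n)$. For large $n$, let $\mathcal F_n$ consist of the densities
$$f_j(\lambda)=\exp\{-\Lambda g(|\lambda|/w-j)\},\qquad1\le j\le q .$$
They share the same $c_0$, and $\omega_n(f_j)=O(n^{-2}w^{-1})=o(1/n)$. For $i\ne j$,
$$\|c(f_i)-c(f_j)\|^2=\kappa_g\,\frac{\Lambda\ln n}{Dn},$$
where $\kappa_g>0$ depends on $g$ only. In white noise, the nearest point rule errs with probability at most $qn^{-\kappa_g\Lambda/(8D)}$. For large $\Lambda$ its risk is $o(1/n)$.

For the series, put $N=2Dn$. Since $f_j\le1$ and $\ln\det\Gamma_N(f_j)\ge N\int\ln f_j$, the divergence from the flat spectrum satisfies
$$\mathcal K(P^N_{f_j},P^N_1)\le\frac N2\int|\ln f_j|\le\frac{N\Lambda w}{2\pi}\le\frac{\ln q}\pi .$$
Fano's inequality and Lemma 1(b) show that $\mathcal R_m^*[2Dn,\mathcal F_n]$ is at least of order $\ln n/n$. Monotonicity and Theorem 1(ii) with $\eta=1$ give both claims. ■

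## C Proofs of auxiliary results

### C.1 Proof of Lemma 2

Up to an additive term that does not depend on the procedure, each risk is a mean squared distance to a target, in a norm equivalent to the usual one. The targets are $\phi$, $c$ and $E_f[X_{n+1}|X_1^n]$. Their norms are at most $C$, $C$ and $C\|X_1^n\|$. Replacing a decision by zero whenever its norm exceeds a large multiple of this bound increases no risk. We restrict attention to procedures truncated in this way.

They form a closed, bounded, convex set in the Hilbert space of procedures that are square integrable under $f\equiv1$. This set is weakly compact. Every law of the data is absolutely continuous with respect to the law under $f\equiv1$. By Fatou's lemma, each risk is lower semicontinuous. Being convex, it is also weakly lower semicontinuous.

Take $\epsilon>0$ and a finite subset of $\mathcal F$ on which $\chi$ is finite. By the minimax theorem, some procedure has risk at most $\chi+\epsilon$ on that subset. The sets of such procedures are weakly closed and have the finite intersection property. Any point of their intersection is the required procedure. ■

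### C.2 Proof of Lemma 4

Put $\tilde X=\psi^{(d)}*\varepsilon$ and $r=X-\tilde X$. Then $Er_t^2\le C\bar\omega_d$, and the spectral density of $\tilde X$ given $f$ is at most $C$. On $T$, the filters use only the times $s+d<t\le s+3d$. Given $f$, the values of $\tilde X$ at these times are independent of $X_1^s$, and hence of $h$.

By Parseval's identity we have, on every path,
$$\sum_{t\in T}(g*r)_t^2\le\|g\|_\infty^2\sum_{s+d<t\le s+3d}r_t^2,$$
and likewise for $h$. Thus
$$\|h*r\|_T+\|g*r\|_T\le C\bar\omega_d^{1/2}. \tag{16}$$
By independence, $\|h*\tilde X\|_T^2=E\sigma^2\|h\Psi^{(d)}\|^2$. Also $\|h\Psi^{(d)}-h\Psi\|\le\|h\|_\infty[\Psi]_d$. This proves (3).

Next write
$$\langle h*X,g*X\rangle_T=\langle h*r,g*X\rangle_T+\langle h*\tilde X,g*r\rangle_T+E\sum_{j=1}^dg_j\tau_j,$$
where $\tau_j=d^{-1}\sum_{t\in T}(h*\tilde X)_t\tilde X_{t-j}$. The first two terms are controlled by (16). By the Cauchy–Schwarz inequality, it remains to prove that $E\|\tau\|^2\le CE\|h\|^2$.

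Condition on $(f,h)$. The mean of $\tau$ is the $d\times d$ covariance matrix of $\tilde X$ applied to $h$, so its norm is at most $C\|h\|$. For centered, jointly Gaussian vectors $U$ and $V$, Isserlis' formula gives
$$\mathrm{Var}(U^\top V)\le2\|\mathrm{Cov}\,V\|\,E\|U\|^2.$$
Hence $\mathrm{Var}\,\tau_j\le C\|h\|^2/d$. Summing over $j$ proves (4). ■

### C.3 Proof of Lemma 5

Put $s=\sqrt u$, $Z=Z^u$, $A=A_f$, $\Sigma=I+sA$ and $B=\Sigma^{-1}$. Primes refer to posterior copies, and a bar denotes the posterior mean. The posterior probabilities satisfy
$$\nabla_z\ln\pi(f|z,S)=(\bar B-B)z,\qquad\nabla_z^2\ln\pi(f|z,S)=\bar B-B-\Omega,$$
where $\Omega$ is the posterior covariance matrix of $Bz$. These expressions grow at most polynomially in $z$, which justifies the differentiations and integrations by parts below.

The density $p_f$ of $Z$ satisfies $\partial_sp_f=\frac12\mathrm{tr}(A\nabla^2p_f)$. Differentiate $I=E\ln\{\pi(f|Z,S)/\pi(f)\}$ in $s$. The term coming from the posterior vanishes, because posterior probabilities sum to one. Two integrations by parts and exchangeability give
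$$\frac{dI}{ds}=-\tfrac14E\,\mathrm{tr}\{(A-A')(B-B')\}-\tfrac12E\,\mathrm{tr}(A\Omega). \tag{17}$$
Since $B-B'=-sB(A-A')B'$, the first term equals $\frac s4\{1+O(\delta)\}E\|A-A'\|_F^2$. The second is at most $\delta y/4$ in absolute value, where $y=E\|(B-B')Z\|^2$.

To bound $y$, put $M=(B-B')^2$. For fixed $f$, $f'$ and $S$, apply the Gaussian identity $E\,Z^\top F(Z)=E\,\mathrm{tr}\{\Sigma\nabla F(Z)\}$ to $F(z)=\pi(f'|z,S)Mz$. Summing over $f'$ and averaging over $f$ and $S$, we find
$$y=E\,\mathrm{tr}(M\Sigma)+E\,Z^\top M\Sigma(B''-B')Z .$$
We have $\|(B-B')\Sigma\|=O(\delta)$, and $E\|(B''-B')Z\|^2=y$ by exchangeability. So the last term is $O(\delta)y$. If $\delta_0$ is small enough, it follows that
$$y\le2E\,\mathrm{tr}(M\Sigma)=O(s^2)\,E\|A-A'\|_F^2 .$$
Substitute this into (17) and use $d/du=(2s)^{-1}d/ds$. ■
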